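# A Short Proof of the Asymptotically Optimal Choice of ε–Loss in the Symmetric Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smola, Murata, Schölkopf and Müller found that the asymptotically most efficient ε for estimating a location parameter with the ε–insensitive loss is proportional to the noise level, and that it is nonzero under a condition on the noise density at the origin. We give a short, complete proof for symmetric noise with finite variance and finite Fisher information, and for tubes that do not contain all of the noise. It rests on the generating function of a random variable with three values.

## 1 Introduction

Support Vector (SV) regression ignores residuals smaller than a threshold ε, which the user has to supply [12]. Smola, Murata, Schölkopf and Müller [11] proposed to choose it by maximizing asymptotic efficiency in a location model, and obtained a rule of the form ε = const · σ, where σ is the standard deviation of the noise. Their calculation is taken up again in [9, 10]. Kwok and Tsang [5] study the regression problem itself and predict a constant that is closer to experiment.

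The main step in [11] is the formula for the asymptotic variance. It is obtained from a lemma of [8] on twice differentiable losses. The ε–insensitive loss is not of this kind, and its second derivative has to be read as a pair of point masses. The standard way to make the step rigorous is Huber's theorem on monotone estimating equations [4], which is proved with Lindeberg's central limit theorem. That theorem gives the limiting distribution. Convergence of the variance needs a further argument, as it does for the sample median [2].

In this note one exact formula, (7) below, does both jobs. At imaginary arguments it gives the limiting distribution, and at real arguments it gives a tail bound that carries the limit over to the variance. The deepest tools used are Lévy's continuity theorem and dominated convergence.

The ingredients are classical. Expressing the distribution of an estimator through the sign of a sum is the method of [4], and the tail bound is a case of Hoeffding's inequality [3], which we derive in one line. Bi and Bennett [1] use data shifted by ±ε to describe SV regression geometrically. The final derivative test at ε = 0 is that of [11].

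## 2 Support Vector Estimation of a Location

SV regression measures a residual $x$ by $|x|_\varepsilon=\max(0,|x|-\varepsilon)$. As in [11], we analyze the case where the fitted function is a constant. The data are
$$X_j=\alpha+\sigma\xi_j,\qquad j=1,\dots,\ell,$$
where $\sigma>0$ and the $\xi_j$ are independent copies of a variable $\xi$ with an even density $\phi$ of unit variance. The estimator $\hat\alpha$ is any measurable minimizer of $\sum_j|X_j-a|_\varepsilon$ over $a\in\mathbb R$. Since
$$|x|_\varepsilon=\tfrac12|x-\varepsilon|+\tfrac12|x+\varepsilon|-\varepsilon, \tag{1}$$
the minimizers are exactly the medians of the $2\ell$ numbers $X_j\pm\varepsilon$, that is, the points between the $\ell$-th and the $(\ell+1)$-st smallest, inclusive. Put $\tau=\varepsilon/\sigma$. Then
$$T:=(\hat\alpha-\alpha)/\sigma\quad\text{is a median of the $2\ell$ numbers }\xi_j\pm\tau . \tag{2}$$

To speak of efficiency we need finite Fisher information. As usual, this means that $\phi$ is locally absolutely continuous and $I:=\int\phi'^2/\phi<\infty$, with the integrand taken as $0$ where $\phi=0$. The sample has information $\ell I/\sigma^2$, so the asymptotic efficiency relative to the Cramér–Rao bound is
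$$e:=\lim_{\ell\to\infty}\frac{\sigma^2}{\ell I\,\mathbf E(\hat\alpha-\alpha)^2}=\lim_{\ell\to\infty}\frac1{I\,\ell\,\mathbf ET^2}. \tag{3}$$
For unbiased estimators this is the definition in [11]. The midpoint of the interval of minimizers is unbiased by symmetry, but we shall not need unbiasedness.

Finally, let $G(\tau)=\mathbf P(|\xi|>\tau)$, and call $\tau\ge0$ *admissible* if $G(\tau)>0$. For unbounded noise every $\tau$ is admissible. For bounded noise we omit only the tubes that contain the whole support, where the formula of [11] reads $0/0$.

## 3 Asymptotic Efficiency

**Theorem.** *Let $\phi$ be an even density with unit variance and finite Fisher information $I$.*

*(a) For admissible $\tau=\varepsilon/\sigma$, the limit (3) exists and equals*
$$e(\tau)=\frac{4\phi(\tau)^2}{I\,G(\tau)}=\frac2I\,\frac{\phi(\tau)^2}{\int_\tau^\infty\phi}. \tag{4}$$

*(b) The function $e$ attains its maximum over the admissible range. Thus the optimal choices in that range are $\varepsilon=\tau^*\sigma$, where the maximizers $\tau^*$ depend on $\phi$ alone.*

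*(c) Every maximizer is positive if $\phi(0)=0$, or if $\phi$ has a right derivative $\phi'_+(0)$ with $\phi'_+(0)+\phi(0)^2>0$. In particular this holds whenever $\phi$ is differentiable at $0$.*

We prove (a) first, then apply it to the noise models of [11], and finish with (b) and (c).

*Proof of (a).* Write $G=G(\tau)$ and $Q=2\phi(\tau)$. We have to show that $\ell\,\mathbf ET^2\to G/Q^2$.

For $t\ge0$, let $S(t)$ be the number of points $\xi_j\pm\tau$ that exceed $t$, minus $\ell$. By (2),
$$\mathbf P(S(t)>0)\le\mathbf P(T>t)\le\mathbf P(S(t)\ge0). \tag{5}$$
The count $S(t)$ is a sum of $\ell$ independent copies of $Z=\mathbf 1\{\xi>t+\tau\}-\mathbf 1\{\xi\le t-\tau\}$. Using the symmetry of $\phi$ for the first identity, we have
$$m(t):=-\mathbf EZ=\mathbf P(|\xi-\tau|\le t),\qquad g(t):=\mathbf EZ^2=\mathbf P(|\xi-t|>\tau). \tag{6}$$
Hence $m(t)/t\to Q$ and $g(t)\to G$ as $t\downarrow0$. Because $Z$ takes only the values $0$ and $\pm1$, for every complex $\lambda$
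$$\mathbf E\exp(\lambda S(t))=\bigl(1+g(t)(\cosh\lambda-1)-m(t)\sinh\lambda\bigr)^\ell. \tag{7}$$

*Imaginary $\lambda$.* Fix $u>0$ and $\theta\in\mathbb R$, and take $t=u/\sqrt\ell$ and $\lambda=\mathrm i\theta/\sqrt\ell$. Then (7) becomes
$$\Bigl(1-\frac{G\theta^2/2+\mathrm iQu\theta+o(1)}{\ell}\Bigr)^\ell\longrightarrow\exp(-G\theta^2/2-\mathrm iQu\theta).$$
By Lévy's continuity theorem, $S(u/\sqrt\ell)/\sqrt\ell$ converges in law to $\sqrt G\,N-Qu$, where $N$ is standard normal. This limit has no atoms because $G>0$. So both outer terms of (5) have the same limit, and
$$\mathbf P(\sqrt\ell\,T>u)\longrightarrow\mathbf P(\sqrt G\,N>Qu). \tag{8}$$

*Real $\lambda$.* By (5), Markov's inequality, and (7) with $g\le1$,
$$\mathbf P(T>t)\le\inf_{\lambda\ge0}\bigl(\cosh\lambda-m(t)\sinh\lambda\bigr)^\ell=\bigl(1-m(t)^2\bigr)^{\ell/2}, \tag{9}$$
where the infimum is reached as $\tanh\lambda\to m(t)$.

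Suppose $Q>0$. The function $t^2(1-m(t)^2)/m(t)^2$ is then continuous on $(0,\infty)$ and tends to $Q^{-2}$ at $0$. It stays bounded at infinity, since $m(t)\to1$ and $t^2(1-m(t))\le\mathbf E(\xi-\tau)^2$. So it is at most $1/c$ for some $c>0$, which says that $1-m(t)^2\le(1+ct^2)^{-1}$. For $\ell\ge4$, (9) and Bernoulli's inequality now give
$$\mathbf P(\sqrt\ell\,T>u)\le(1+cu^2/\ell)^{-\ell/2}\le(1+cu^2/4)^{-2}. \tag{10}$$

*Integration.* Replacing each $\xi_j$ by $-\xi_j$ shows that (8) and (10) also hold for $-T$. The bound (10) is integrable against $u\,du$, so for $Q>0$ dominated convergence yields
$$\ell\,\mathbf ET^2=\int_0^\infty2u\,\mathbf P(\sqrt\ell\,|T|>u)\,du\longrightarrow\int_0^\infty2u\,\mathbf P(\sqrt G\,|N|>Qu)\,du=\frac G{Q^2}.$$
If $Q=0$, the integrand on the left tends to $2u$ by (8). Then $\ell\,\mathbf ET^2\to\infty$ by Fatou's lemma, so $e=0$, again as in (4). ∎

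### Gaussian Noise

Here $I=1$, and (4) reads
$$\frac1e=\frac\pi2\exp(\tau^2)\Bigl(1-\operatorname{erf}\frac{\tau}{\sqrt2}\Bigr). \tag{11}$$
Since $G'=-2\phi$, we have $(\ln e)'=2\phi/G-2\tau$. For $\tau>0$ this has the sign of $H:=\phi/\tau-G$, and $H'=(1-\tau^{-2})\phi$. So $H$ falls from $+\infty$ on $(0,1)$ and then rises to its limit $0$. It therefore changes sign exactly once, from positive to negative, and $e$ has a unique maximizer $\tau^*\in(0,1)$.

Numerically, $H(0.610)\approx0.0011$ and $H(0.615)\approx-0.0016$, with $\tau^*\approx0.612$ and $e(\tau^*)\approx0.81$. The value $0.6166$ printed in [11] is slightly too large. The constants $0.612$ and $0.81$ also occur for the best average of two symmetric sample quantiles [7], a statistic whose connection with the ε–insensitive loss is studied in [6].

### Laplacian Noise

For $\phi(x)=\exp(-\sqrt2|x|)/\sqrt2$ we have $I=2$ and $G(\tau)=\exp(-\sqrt2\tau)$. Hence $e(\tau)=\exp(-\sqrt2\tau)$, and the best choice is $\varepsilon=0$, with efficiency $1$. This shows that (c) needs some condition on $\phi$.

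### Polynomial Noise

Let $\phi(x)=A\exp(-|x/\beta|^p)$, with $A$ and $\beta$ chosen to give mass and variance one. The Fisher information is finite for $p>1/2$, and equals $I=2Ap\,\Gamma(2-1/p)/\beta$. Then (4) gives
$$\frac1e=p\,\Gamma(2-1/p)\exp\bigl(2(\tau/\beta)^p\bigr)\int_{\tau/\beta}^\infty\exp(-y^p)\,dy. \tag{12}$$
The factors $\pi/2$ in (11) and $p$ in (12) appear in [11] as $2\pi$ and $4$, which does not affect the maximizers.

For $p>1$ the Gaussian argument applies with $H=\phi/s-G$, where $s=-\phi'/\phi=p\tau^{p-1}/\beta^p$. Indeed $(\ln e)'=2sH/G$, while $H(0+)=+\infty$, $H(\infty)=0$ and
$$H'=\Bigl(1-\frac{p-1}{p}\,(\beta/\tau)^p\Bigr)\phi .$$
So the optimal ratio $\varepsilon/\sigma$ is positive and unique.

### Arbitrary Symmetric Noise

*Proof of (b).* The admissible range is an interval $[0,b)$ with $b\le\infty$, and $\phi$ vanishes beyond $b$. On this interval $e$ is continuous and not identically zero. Since $\phi$ takes arbitrarily small values to the right of any $\tau$, the Cauchy–Schwarz inequality gives
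$$\phi(\tau)^2\le\Bigl(\int_\tau^\infty|\phi'|\Bigr)^2\le\frac{G(\tau)}2\int_\tau^b\frac{\phi'^2}{\phi}.$$
Thus $e(\tau)\le\frac2I\int_\tau^b\phi'^2/\phi\to0$ as $\tau\uparrow b$, so the maximum is attained. The function in (4) depends only on $\phi$, and so do its maximizers. ∎

*Proof of (c).* If $\phi(0)=0$, then $e(0)=0$ is not the maximum. Otherwise $G(0)=1$ and $G'=-2\phi$ give
$$e'_+(0)=\frac8I\,\phi(0)\bigl(\phi'_+(0)+\phi(0)^2\bigr)>0,$$
and again $0$ is not a maximizer. An even density that is differentiable at $0$ has $\phi'(0)=0$, so it falls under one of these two cases. ∎

## 4 Conclusions

In the location model the ε–insensitive estimator is a median of the points $X_j\pm\varepsilon$. Its error is therefore governed by a count whose generating function is explicit. This replaces the variance lemma used in [11], and it makes a consistency proof, a smoothing of the loss and a general limit theorem for M–estimators unnecessary. The argument also removes the assumption of unbiasedness and shows that the optimum is attained.

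Like the analysis in [11], the theorem concerns a single parameter in the limit of large samples. It makes no claim about the best ε for a regularized kernel machine on a finite sample, for which the evidence in [11] is experimental.
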